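# Low Rank Plus Sparse Decomposition of Fourier and Kronecker–Hadamard Matrices via Sparse-Promoting Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Two sparse-promoting functions $p$ and $q$ assign a price to every splitting of a matrix into a low rank part and a gross error. We determine the limiting optimal price, with singular values and entries normalized to one, for Fourier matrices of finite abelian groups of growing order and for Kronecker products of a growing number of Hadamard matrices. It is the smaller of the slopes of $p$ and $q$ at infinity. Thus the price tends to zero as soon as one function is sublinear, which does not happen for random sign matrices. The proof rests on a partition theorem. For every power of two $m\le N^c$, where $c>0$ is absolute, the entries of an $N\times N$ Fourier matrix can be divided into $m$ classes so that each class alone, multiplied by $m$, reproduces the matrix with relative nuclear norm error at most $1/m$. We also show that $(1+o(1))N^2/\theta$ changes of modulus at most $\theta\ge1$ are necessary and sufficient to reduce the Walsh–Hadamard matrix to rank $r$, provided that $r\ge\theta N^{0.585}$ and $r\theta=o(N)$. Hence Lokam's lower bound has the right order in this range.

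**INDEX TERMS** Fourier matrix, gross errors, Hadamard matrix, matrix rigidity, nuclear norm, sparse-promoting quasi-rank function.

## I. INTRODUCTION

Robust principal component analysis and low rank subspace clustering explain a data matrix as a low rank part plus a few gross errors. The usual measures of the two parts are the nuclear norm and the $\ell_1$ norm [5], [6]. Li *et al.* [10] replace them by a quasi-rank function and an entrywise matrix function, both generated by a concave sparse-promoting function. They show that, for clean data, every such function leads to the same low rank representation.

A concave function discounts large values. It may therefore find a cheap explanation for data that have neither low rank nor sparsity, by using two large parts that nearly cancel. Hadamard matrices are a natural test, since all their singular values are equal and all their entries have the same modulus. The convex model gains nothing by splitting them. *Which sparse-promoting functions do gain, and how much?*

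For bounded functions, known non-rigidity theorems give an answer. For functions such as $|t|^{0.99}$, the sizes of the two parts matter as much as their rank and support. Duality requires their normalized nuclear and $\ell_1$ norms to add up to at least one. To treat all functions, we construct highly concentrated decompositions that asymptotically attain this minimum.

First, we prove a partition theorem for Kronecker products of many Hadamard matrices and for Fourier matrices of all finite abelian groups, including groups of prime order. Second, we deduce that along these families the normalized optimal value tends to
$$\min\Big\{\lim_{t\to\infty}\frac{p(t)}t,\ \lim_{t\to\infty}\frac{q(t)}t\Big\}.$$
In particular, if $p$ and $q$ are fixed and the quasi-rank function is not a multiple of the nuclear norm, the error-free decomposition eventually ceases to be optimal. Finally, we find the asymptotic rigidity of the Walsh–Hadamard matrix under bounded changes, over a polynomial range of parameters.

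Section II reviews related work, and Section III gives the definitions and basic lemmas. Sections IV and V treat Kronecker products and Fourier matrices. Section VI determines the optimal value, Section VII treats bounded gross errors, and Section VIII concludes.

## II. RELATED WORK

A *Hadamard matrix* of order $N$ is a complex matrix $X$ with $|X_{ij}|=1$ and $XX^*=NI$. Write $e(t)=\exp(2\pi it)$. The *Fourier matrix* of $G=\prod_i\mathbb Z_{N_i}$ is $F(x,y)=e(\sum_i x_iy_i/N_i)$. For $G=\mathbb Z_2^n$ it is the Walsh–Hadamard matrix $H$.

### A. LOW RANK PLUS SPARSE DECOMPOSITION

The convex model
$$\min_{L+E=X}\ \|L\|_*+\lambda\|E\|_1 \tag{II.1}$$
is analyzed in [5], [6], and its connection with matrix rigidity is pointed out in [6].

In [10], the quasi-rank function is applied both to a low rank data component and to a representation matrix $C$ satisfying $Y=YC$. In the second case the optimal $C$ is an orthogonal projection, so its quasi-rank is $p(1)\operatorname{rank}Y$ and the shape of $p$ plays no role. We therefore combine the first use, [10, (IV.5)], with the gross error term of [10, (VI.1)].

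### B. MATRIX RIGIDITY

Alman and Williams [2] showed that $N^{1+\varepsilon}$ changes reduce the rank of $H$ to $N^{1-\delta(\varepsilon)}$. Dvir and Liu [7] proved non-rigidity for Fourier matrices of abelian groups, and Alman [1] and Kivva [9] did so for Kronecker products. These theorems count the changes without charging for their size.

For $\theta\ge1$, let $R_X(r,\theta)$ be the least number of nonzero entries of a matrix $E$ with $|E_{ij}|\le\theta$ and $\operatorname{rank}(X-E)\le r$. For Hadamard matrices and $r\le N/2$, Lokam [11] proved $R_X(r,\theta)=\Omega(N^2/\theta)$ when $\theta\le N/r$. Kashin and Razborov [8] treated larger $\theta$. De Wolf [17] combined the two ranges in the bound
$$R_X(r,\theta)\ge\frac{N^2(N-r)}{2\theta N+r(\theta^2+2\theta)}. \tag{II.2}$$
We know of no earlier upper bound matching Lokam's for growing $\theta$.

### C. LOW RANK APPROXIMATION IN ENTRYWISE NORMS

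Malykhin [12] used [2] to approximate the Walsh system in $L_s$, $s<2$, by spaces of dimension $N^{1-\delta}$. Sinai [15] proved non-rigidity of the trigonometric system in these norms. Malykhin [13, Theorem 1.4] obtained power savings in both dimension and error for Fourier matrices.

Thus the existence of a low rank $\ell_1$ approximation to $F$, which also follows from Theorem 2 below, is known. Our contribution on this side is the form of the approximant: it is $F$ times a multiple of an orthogonal projection, and its nuclear norm is at most that of $F$. We also prove the counterpart in which rank and sparsity exchange roles.

## III. SPARSE-PROMOTING DECOMPOSITION AND DIVISIBLE MATRICES

In this section, we reduce the problem to a partition property and prepare the tools for proving it. Matrices are complex unless stated otherwise.

**Definition 1** (after [10]): A function $p:\mathbb R\to\mathbb R$ is *sparse-promoting* if it is continuous and even, vanishes at $0$, and is concave and nondecreasing on $[0,\infty)$. For two such functions $p,q$, the quasi-rank function and the matrix function are
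$$\mathcal P(Z)=\sum_i p(\sigma_i(Z)),\qquad \mathcal Q^*(Z)=\sum_{i,j}q(|Z_{ij}|).$$

The ratio $p(t)/t$ is nonincreasing on $(0,\infty)$. We denote its limit at infinity by $p_\infty$.

**Definition 2:** The *decomposition value* of an $N\times N$ matrix $X$ is
$$V_{p,q}(X)=\inf_{L+E=X}\ \frac1N\,\mathcal P\Big(\frac{L}{\sqrt N}\Big)+\frac1{N^2}\,\mathcal Q^*(E). \tag{III.1}$$

Fixed weights can be absorbed into $p$ and $q$. For a Hadamard matrix, the trivial decompositions $(X,0)$ and $(0,X)$ have values $p(1)$ and $q(1)$.

We use the normalized norms
$$\nu(Z)=N^{-3/2}\|Z\|_*,\qquad \mu(Z)=N^{-2}\sum_{i,j}|Z_{ij}|.$$
Both are multiplicative under Kronecker products. A Hadamard matrix $X$ has $\nu(X)=\mu(X)=1$, and norm duality gives
$$N^{-2}|\operatorname{tr}(X^*Z)|\le\min\{\nu(Z),\mu(Z)\}. \tag{III.2}$$
In particular,
$$\nu(L)+\mu(E)\ge1\quad\text{whenever } L+E=X. \tag{III.3}$$

**Definition 3:** Let $\circ$ denote the entrywise product. A Hadamard matrix $X$ is *$m$-divisible* if both of the following hold.

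(1) Its positions can be partitioned into $m$ sets $S_b$ such that $\nu(X-mX\circ\mathbf 1_{S_b})\le1/m$ for every $b$.

(2) There are $m$ orthogonal projections $\Pi_b$ with sum $I$ such that $\mu(X-mX\Pi_b)\le1/m$ for every $b$.

Every Hadamard matrix is $1$-divisible. Divisibility is preserved by permuting rows or columns, by multiplying them by unimodular scalars, and by taking the Kronecker product with any Hadamard matrix.

**Lemma 1:** If $X$ is $m$-divisible, then for all sparse-promoting $p,q$,
$$\min\{p_\infty,q_\infty\}\le V_{p,q}(X)\le\min\Big\{\frac{p(m)}m+q\Big(\frac1m\Big),\ \frac{q(m)}m+p\Big(\frac1m\Big)\Big\}. \tag{III.4}$$

*Proof:* The objective in (III.1) is at least $p_\infty\nu(L)+q_\infty\mu(E)$, so (III.3) gives the lower bound.

Choose a projection $\Pi_b$ of rank at most $N/m$, and put $L=mX\Pi_b$. All nonzero singular values of $L/\sqrt N$ equal $m$, so the first term of (III.1) is at most $p(m)/m$. By Jensen's inequality, the second is at most $q(\mu(X-L))\le q(1/m)$.

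Similarly, choose $S_b$ with $|S_b|\le N^2/m$ and put $E=mX\circ\mathbf 1_{S_b}$. The second term is at most $q(m)/m$, and the first is at most $p(\nu(X-E))\le p(1/m)$. □

The partitions will come from binary linear codes. The next lemma is the standard Gilbert–Varshamov random coding argument. We write $|w|$ for Hamming weight.

**Lemma 2:** Let $j\ge0$, $k\ge1$ and $0<\kappa<1$. Each of the following properties holds for some linear map $\gamma:\mathbb F_2^j\to\mathbb F_2^k$:

(1) $|\gamma(a)|\ge k/2-\sqrt{jk/2}$ for all $a\ne0$;

(2) $\sum_{a\ne0}\kappa^{|\gamma(a)|}\le2^j\big((1+\kappa)/2\big)^k$.

*Proof:* Choose $\gamma$ uniformly at random. For $a\neq0$, the vector $\gamma(a)$ is uniform. By Hoeffding's inequality, it violates (1) with probability at most $\exp(-j)$, and $(2^j-1)\exp(-j)<1$. Taking the expectation of the sum proves (2). □

Let $g_1,\dots,g_k$ be commuting elements of a unital algebra with $g_i^2=1$, and put $g^w=\prod_i g_i^{w_i}$. Given $\gamma$ and $m=2^j$, define
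$$\pi_b=\frac1m\sum_{a\in\mathbb F_2^j}(-1)^{a\cdot b}g^{\gamma(a)},\qquad b\in\mathbb F_2^j. \tag{III.5}$$
By orthogonality of characters, the $\pi_b$ are idempotents with sum $1$ and pairwise products $0$. For every element $X$ of the algebra,
$$mX\pi_b=X+\sum_{a\ne0}(-1)^{a\cdot b}Xg^{\gamma(a)}. \tag{III.6}$$
If the $g_i$ are sign functions under pointwise multiplication, the $\pi_b$ are the indicators of a partition. If they are Hermitian matrices under ordinary multiplication, the $\pi_b$ are orthogonal projections.

**Lemma 3:** Suppose that, in some norm, $\|Xg^w\|\le2^{-k/30}$ whenever $|w|\ge k/4$. Then for every power of two $m\le2^{k/60}$ there is a choice of $\gamma$ such that $\|X-mX\pi_b\|\le1/m$ for all $b$.

*Proof:* Since $j\le k/8$, Lemma 2(1) gives $|\gamma(a)|\ge k/4$ for all $a\ne0$. By (III.6), the error is at most $m2^{-k/30}\le1/m$. □

It remains to find involutions that decrease the relevant norms. For a function $f$ on a finite abelian group, let $\hat f(\chi)$ be the mean of $f\bar\chi$, and put $\|f\|_A=\sum_\chi|\hat f(\chi)|$. This norm is submultiplicative, and it is multiplicative on tensor products. If $|f|=1$ and the group has order $d$, then $\|f\|_A\le\sqrt d$.

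**Lemma 4:** Let $d\ge1024$.

(1) For every Hadamard matrix $X$ of order $d$, some sign matrix $\Sigma$ satisfies $\nu(X\circ\Sigma)\le0.9$.

(2) For every such $X$, some Hermitian $R$ with $R^2=I$ satisfies $\mu(XR)\le0.9$. If $X$ is real, $R$ can be chosen real.

(3) For every unimodular function $f$ on an abelian group of order $d$, some sign function $g$ satisfies $\|fg\|_A\le0.9\sqrt d$.

*Proof:* Suppose that a list of nonnegative numbers has mean square $1$, and that at most a fraction $1/1024$ of its terms carries at least a quarter of the sum of squares. Applying Cauchy–Schwarz to these terms and to the others separately bounds the mean of the list by
$$\frac1{32}+\frac{\sqrt3}2<0.9. \tag{III.7}$$
Also, any $l$ unimodular numbers have a signed sum of modulus at least $l/2$. Indeed, $|\operatorname{Re}z|+|\operatorname{Im}z|\ge1$ for each of them, so one can align either the real parts or the imaginary parts.

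(1) Choose $\Sigma$ so that the sum of the entries of $X\circ\Sigma$ has modulus at least $d^2/2$. Then $\sigma_1(X\circ\Sigma)\ge d/2$, while $\sum_i\sigma_i^2=d^2$. Apply (III.7) to the numbers $\sigma_i/\sqrt d$.

(2) There is a diagonal unitary $D$ such that $W=DX/\sqrt d$ satisfies $\operatorname{Re}\operatorname{tr}W^2\ge0$. In general, one of $D=I$ and $D=iI$ works. For real $X$ we can take a diagonal sign matrix, because random signs give $\operatorname{tr}W^2$ the mean $1$.

The Hermitian contraction $Z=(W+W^*)/2$ has $\operatorname{tr}Z^2\ge d/2$. Put $R=\operatorname{sgn}Z$, with $\operatorname{sgn}0=1$. Then
$$\operatorname{Re}\operatorname{tr}(WR)=\operatorname{tr}|Z|\ge d/2.$$
Hence $\sum_i|(XR)_{ii}|\ge d^{3/2}/2$, and so $\sum_i|(XR)_{ii}|^2\ge d^2/4$. Since $\|XR\|_F^2=d^2$, we may apply (III.7) to the moduli of the entries of $XR$.

(3) Choose $g$ so that the mean of $fg$ has modulus at least $1/2$, and apply (III.7) to the numbers $\sqrt d\,|\widehat{fg}(\chi)|$. □

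## IV. DIVISIBILITY OF KRONECKER PRODUCTS

In this section, we multiply the gains of Lemma 4 over many factors. The factors may be different, and their orders need not be bounded.

**Theorem 1:** Let $m$ be a power of two.

(1) A Kronecker product of $n$ Hadamard matrices, each of order at least $2$, is $m$-divisible if $m\le2^{\lfloor n/10\rfloor/60}$.

(2) The Walsh–Hadamard matrix of order $N$ is $m$-divisible if $m\le N^{1/9}$.

When the factors are real, the projections can be chosen real.

*Proof:* (1) We may assume $k=\lfloor n/10\rfloor\ge1$. Group the factors so that $X=X_1\otimes\dots\otimes X_k$, with every $X_i$ of order at least $1024$. Take $\Sigma_i$ and $R_i$ from Lemma 4.

First let $g_i$ be the Kronecker product with $\Sigma_i$ in place $i$ and all-ones matrices elsewhere. Then $\nu(X\circ g^w)\le0.9^{|w|}$, where $g^w$ is an entrywise product. Since $0.9^{1/4}<2^{-1/30}$, Lemma 3 gives Definition 3(1).

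Next let $g_i$ have $R_i$ in place $i$ and identity matrices elsewhere. These Hermitian involutions commute, and $\mu(Xg^w)\le0.9^{|w|}$. Lemma 3 now gives Definition 3(2).

(2) Write $H=H_2^{\otimes n}$. In each factor use $\Sigma=H_2$ and $R=H_2/\sqrt2$. Then $H_2\circ\Sigma$ is the all-ones matrix and $H_2R=\sqrt2I$, so
$$\nu(H_2\circ\Sigma)=\mu(H_2R)=2^{-1/2}.$$
By Lemma 2(2) and (III.6), both errors are at most
$$m\Big(\frac{1+2^{-1/2}}2\Big)^n\le mN^{-2/9}\le\frac1m.\qquad\square$$

## V. DIVISIBILITY OF FOURIER MATRICES

In this section, we treat groups that need not have any nontrivial product decomposition. We borrow two devices from fast Fourier algorithms: Bluestein's reduction to a quadratic phase [4] and the Cooley–Tukey expansion into digits. For a suitable base, the gain from Lemma 4 outweighs the interaction between digits.

**Definition 4:** Let $u=(u_1,\dots,u_l)$ be real functions on a finite set. A function $\psi$ on that set has *cost at most $K$ in $u$* if
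$$\psi=\sum_n c_n\,e(\omega_n\cdot u),\qquad \omega_n\in\mathbb R^l,\qquad\sum_n|c_n|\le K.$$

Bounds on cost multiply under products. They also multiply when every exponential in one expansion is replaced by an expansion in new variables.

**Lemma 5:** (1) There is an absolute constant $K_0\ge1$ such that $e(st)$ has cost at most $K_0$ in $u$ whenever $s,t$ are linear forms in $u$ taking values in $[0,1]$.

(2) Let $u$ be integer-valued, $d\ge2$ and $\omega\in\mathbb R$. Then $e(\omega(u\bmod d))$ is a linear combination of the functions $e(yu/d)$, $0\le y<d$, whose coefficients have total modulus at most $\Lambda(d)=3+\ln d$.

*Proof:* (1) Extend $e(st)$ from $[0,1]^2$ to a smooth function with period $3$ in each variable. Its Fourier series converges absolutely.

(2) Summing a geometric series bounds the $y$th coefficient by $\min\{1,(2d\,\operatorname{dist}(\omega-y/d,\mathbb Z))^{-1}\}$. The points $\omega-y/d$ are equally spaced modulo $1$, so the total is at most $2+\sum_{i=1}^d1/i\le\Lambda(d)$. □

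The function $f_N(x)=e\big(x(x+N)/(2N)\big)$ has period $N$ on the integers, so it is a function on $\mathbb Z_N$.

**Lemma 6:** There are absolute integers $B,N_0\ge2$ with the following property. Let $N\ge N_0$, and let $k$ be the least integer with $B^{2k}\ge N$. Then there are $k$ sign functions $g_i$ on $\mathbb Z_N$ such that
$$\|f_Ng^w\|_A\le2^{-k}\sqrt N\qquad\text{whenever }|w|\ge k/8. \tag{V.1}$$

*Proof:* **Step 1: the base.** Let $B$ be the product of the first $h$ primes greater than $32$. Bertrand's postulate gives $\ln B=O(h^2)$, so we can fix $h$ such that
$$(K_0\Lambda(B))^2\,0.9^{h/8}\le\frac14. \tag{V.2}$$
Put $\phi(a,b)=e(ab/B)$ on $\mathbb Z_B^2$. By the Chinese remainder theorem, $\phi$ is a tensor product of unimodular functions on the groups $\mathbb Z_\ell^2$, where $\ell$ runs over the prime factors of $B$. Applying Lemma 4(3) to each factor gives a sign function $\tau$ on $\mathbb Z_B^2$ with
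$$\|\phi\|_A\le B,\qquad\|\phi\tau\|_A\le0.9^hB. \tag{V.3}$$

**Step 2: expansion in digits.** Put $M=B^{2k}$. Write an integer $0\le z<M$ in base $B$ as $z=\sum_{i=0}^{2k-1}z_iB^i$. Then
$$\frac{z^2}{2M}=\frac12\sum_{i,l}z_iz_lB^{i+l-2k}.$$
We divide this sum into three parts.

- The terms with $i+l\ge2k$ equal a linear form in the digits modulo $1$. Indeed, off-diagonal pairs give integers, and $z_i^2\equiv z_i\pmod2$.
- The terms with $i+l=2k-1$ sum to $\sum_{i<k}z_iz_{2k-1-i}/B$.
- The remaining terms sum to $\sum_{i=0}^{2k-2}s_it_i$, where $s_i=z_i/(2B)$ and $t_i=\sum_{l\le2k-2-i}z_lB^{l+i+1-2k}$. Both are linear forms in the digits with values in $[0,1]$.

For $0\le i<k$, put $\tau_i(z)=\tau(z_i,z_{2k-1-i})$. By Lemma 5(1) and (V.3), the function
$$\psi_w(z)=e\big(z^2/(2M)\big)\prod_{i<k}\tau_i(z)^{w_i}$$
has cost at most $K_0^{2k}B^k0.9^{h|w|}$ in the digits.

**Step 3: elimination of the digits.** Put $y_i=\lfloor z/B^i\rfloor$. Then $y_i=z_i+By_{i+1}$, $z_i=y_i\bmod B$, $y_0=z$ and $y_{2k}=0$. For real $\omega,\omega'$,
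$$e(\omega z_i+\omega'y_{i+1})=e(\omega'y_i/B)\,e\big((\omega-\omega'/B)z_i\big).$$
By Lemma 5(2), this function has cost at most $\Lambda(B)$ in $y_i$. Apply this successively for $i=2k-1,\dots,0$. It follows that every exponential $e(\sum_i\omega_iz_i)$ has cost at most $\Lambda(B)^{2k}$ in $z$. By (V.2), if $|w|\ge k/8$, then $\psi_w$ has cost at most $4^{-k}B^k$ in $z$.

**Step 4: passage from $M$ to $N$.** Put $T=\lfloor\sqrt{MN}\rfloor\le M$. For $0\le x<N$, write
$$Tx/N=z+\rho,\qquad z=\lfloor Tx/N\rfloor,\qquad\rho=(Tx\bmod N)/N.$$
Then $0\le z<M$, and we define $g_i(x)=\tau_i(z)$. The number $\zeta=(MN-T^2)/(2M)$ lies in $[0,1]$, because $0\le MN-T^2\le2\sqrt{MN}$. Direct expansion gives
$$f_N(x)g^w(x)=e\Big(\frac x2\Big)\,\psi_w(z)\,e\Big(\rho\cdot\frac{2z+\rho}{2M}\Big)\,e\Big(\frac{\zeta x}N\cdot\frac xN\Big). \tag{V.4}$$
Since $z$ is a linear form in $(x,\rho)$, this function has cost at most $K_0^24^{-k}B^k$ in $(x,\rho)$ when $|w|\ge k/8$.

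Lemma 5(2), with $d=N$ and $u=x$ or $u=Tx$, gives $\|e(\omega x+\omega'\rho)\|_A\le\Lambda(N)^2$ on $\mathbb Z_N$. Moreover, $B^k\le B\sqrt N$ and $\Lambda(N)\le3+2k\ln B$. Therefore
$$\|f_Ng^w\|_A\le K_0^2B\,(3+2k\ln B)^2\,4^{-k}\sqrt N.$$
As $B$ is fixed, this implies (V.1) for all sufficiently large $N$. □

**Theorem 2:** There is an absolute constant $c>0$ such that the Fourier matrix of every abelian group of order $N$ is $m$-divisible for every power of two $m\le N^c$.

*Proof:* Suppose first that $G=\prod_i\mathbb Z_{N_i}$ with all $N_i\ge N_0$. Put $f(x)=\prod_if_{N_i}(x_i)$. Lemma 6 supplies $k_i$ sign functions on the $i$th factor. Regard all of them as functions on $G$. Their number is $k=\sum_ik_i\ge\ln N/(2\ln B)$.

Let $|w|\ge k/4$. Call the $i$th factor heavy if its part of $w$ has weight at least $k_i/8$. The other factors contribute at most $k/8$ to $|w|$, so the $k_i$ of the heavy factors sum to at least $k/8$. Using (V.1) on heavy factors and the bound $\sqrt{N_i}$ on the others, we obtain
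$$\|fg^w\|_A\le2^{-k/8}\sqrt N.$$
Apply Lemma 3 to functions on $G$, with the norm $\|\cdot\|_A/\sqrt N$. For every power of two $m\le2^{k/60}$, it gives a partition of $G$ into $m$ sets $J_b$ such that
$$\|fu_b\|_A\le\frac{\sqrt N}m,\qquad u_b=1-m\mathbf 1_{J_b}. \tag{V.5}$$

We have $f(x+y)=f(x)f(y)F(x,y)$. It therefore suffices to prove that the Hadamard matrix $X(x,y)=f(x+y)$ is $m$-divisible. Index the characters of $G$ by $\xi\mapsto F(\cdot,\xi)$. For any function $v$ on $G$,
$$\big(v(x+y)\big)_{x,y}=F\operatorname{diag}(\hat v)F.$$
The singular values of this matrix are $N|\hat v(\xi)|$, so its $\nu$-norm is $\|v\|_A/\sqrt N$. Hence (V.5) gives Definition 3(1) with $S_b=\{(x,y):x+y\in J_b\}$.

For Definition 3(2), substitute $x+\xi$ for $x$ in the definition of $\hat f(\xi)$, and use $f(\xi)^2=F(\xi,\xi)$. This yields
$$\hat f(\xi)=\hat f(0)\overline{f(\xi)}.$$
Parseval's identity then gives $|\hat f(0)|=N^{-1/2}$. The matrices $\Pi_b=F^{-1}\operatorname{diag}(\mathbf 1_{J_b})F$ are orthogonal projections with sum $I$, and
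$$X-mX\Pi_b=F\operatorname{diag}(\hat fu_b)F.$$
Since $u_b$ is real, the $(x,y)$ entry of this matrix is $N\hat f(0)\,\overline{\widehat{fu_b}(x+y)}$. Thus
$$\mu(X-mX\Pi_b)=\|fu_b\|_A/\sqrt N\le1/m.$$

For a general group, write $G=G'\times G''$, where the cyclic factors of $G'$ have orders at least $N_0$ and those of $G''$ have smaller orders. The Fourier matrix of $G$ is the Kronecker product of those of $G'$ and $G''$, so it suffices to divide one of them.

If $|G'|\ge\sqrt N$, apply the preceding argument to $G'$. Otherwise, $G''$ has at least $\ln N/(2\ln N_0)$ nontrivial cyclic factors, and Theorem 1(1) applies. For large $N$, both cases allow $m$ up to a fixed power of $N$. The remaining orders are covered by decreasing $c$ until only $m=1$ is allowed for them. □

**Remark 1:** By (III.2), every class satisfies $\big|m|S_b|/N^2-1\big|\le1/m$. The error $F-mF\circ\mathbf 1_{S_b}$ therefore has relative Frobenius norm asymptotic to $\sqrt m$ as $m\to\infty$, although its relative nuclear norm is at most $1/m$.

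## VI. THE OPTIMAL VALUE FOR SPARSE-PROMOTING FUNCTIONS

In this section, we answer the question posed in Section I for the two families above.

**Theorem 3:** Let $(X_n)$ be either a sequence of Fourier matrices whose orders tend to infinity, or a sequence in which $X_n$ is a Kronecker product of $n$ Hadamard matrices of order at least $2$. Then, for all sparse-promoting $p,q$,
$$\lim_{n\to\infty}V_{p,q}(X_n)=\min\{p_\infty,q_\infty\}. \tag{VI.1}$$
For products of real factors, the same limit holds when $L$ and $E$ are required to be real.

*Proof:* By Theorems 1 and 2, $X_n$ is $m_n$-divisible with $m_n\to\infty$. Apply (III.4) and the continuity of $p$ and $q$ at $0$. □

**Corollary 1:** For such a sequence, the error-free decomposition $(X_n,0)$ is optimal for infinitely many $n$ if and only if $p(t)=p(1)|t|$ and $p(1)\le q_\infty$.

*Proof:* Under these conditions, the value $p(1)$ attains the lower bound in (III.4). Conversely, optimality for infinitely many $n$ gives
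$$p(1)=\min\{p_\infty,q_\infty\}\le p_\infty\le p(1).$$
Thus $p(1)\le q_\infty$, and $p(t)=p(1)t$ for $t\ge1$. Concavity and $p(0)=0$ give the same identity on $[0,1]$. □

We next take two specific choices: the fraction function used in [10], and the power function.

**Corollary 2:** Let $F$ be a Fourier matrix of order $N$, and let $c$ be as in Theorem 2. For $F=H$, one may take $c=1/9$.

(1) If $p(t)=a|t|/(1+a|t|)$ with $a>0$, then $V_{p,p}(F)\le2(1+a)N^{-c}$.

(2) If $p(t)=|t|^s$ with $1/2\le s<1$, then
$$N^{-2(1-s)}\le V_{p,p}(F)\le4N^{-c(1-s)}.$$
In particular, if $s\in[1/2,1)$ varies with $N$, the value tends to zero exactly when $(1-s)\ln N\to\infty$.

*Proof:* Choose a power of two $m$ with $N^c/2<m\le N^c$. The upper bound in (III.4) is at most $(1+a)/m$ in case (1), and at most $2m^{s-1}$ in case (2). For the lower bound, subadditivity of $t^s$ and (III.3) show that the objective is at least
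$$N^{s-1}\nu(L)^s+N^{2s-2}\mu(E)^s\ge N^{2s-2}.\qquad\square$$

**Remark 2:** Repeating each column of $X_n$ exactly $d$ times gives clean data from $N$ independent lines. Replace $\sqrt N$ by $\sqrt{Nd}$ and $N^2$ by $N^2d$ in (III.1). The duality bound is unchanged, and repeating the columns of $L$ and $E$ preserves the upper bound. Thus Theorem 3 and Corollary 1 also hold for these data.

Concavity alone does not explain (VI.1). We record the contrasting behavior of random matrices, which follows from the sign-pattern counting method of [3], [14].

**Theorem 4:** There is an absolute $\varepsilon>0$ such that, with probability tending to one, a uniformly random $N\times N$ sign matrix $X$ satisfies
$$V_{p,q}(X)\ge\varepsilon\min\{p(1),q(1)\}$$
simultaneously for all sparse-promoting $p,q$.

*Proof:* Since $p(t)\ge p(1)\min\{|t|,1\}$, and likewise for $q$, it suffices to take $p=q=\min\{|t|,1\}$. Suppose that $X=L+E$ has objective less than $\varepsilon$.

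Write $L=L_0+L_1$, where $L_0$ retains the singular values greater than $\sqrt N$. Then $\operatorname{rank}L_0\le\varepsilon N$ and $\|L_1\|_F^2\le\varepsilon N^2$. At most $4\varepsilon N^2$ entries of $L_1$, and at most $2\varepsilon N^2$ entries of $E$, have modulus at least $1/2$. At all other positions, $X$ is the sign of $\operatorname{Re}L_0$.

Factor $\operatorname{Re}L_0=UW^\top$ with real $N\times r$ matrices, where $r=\lceil2\varepsilon N\rceil$. Perturb the factors slightly so that no entry of the product vanishes. Warren's theorem [16] states that $l$ real polynomials of degree at most $d$ in $v\le l$ variables have at most $(4\mathrm e\,dl/v)^v$ strict sign patterns. Hence the number of possible $X$ is at most
$$\Big(\frac{4\mathrm eN}{r}\Big)^{2rN}\Big(\frac{\mathrm e}{6\varepsilon}\Big)^{6\varepsilon N^2}.$$
For a sufficiently small fixed $\varepsilon$ and large $N$, this is at most $2^{N^2/2}$. □

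## VII. THE WALSH–HADAMARD MATRIX WITH BOUNDED GROSS ERRORS

For the Walsh–Hadamard matrix, the error terms in (III.6) have low rank exactly. In this section, we use that fact to match Lokam's bound. Put $\beta=\log_2(3/2)=0.58496\ldots$

**Theorem 5:** Let $H$ have order $N=2^n$. For all $r\ge1$ and $\theta\ge1$,
$$1-2\sqrt{\frac{r\theta}N}\ \le\ \frac{\theta\,R_H(r,\theta)}{N^2}\ \le\ 1+\frac{2\theta N^\beta}r. \tag{VII.1}$$
Consequently, if $r\theta=o(N)$ and $\theta N^\beta=o(r)$, then
$$R_H(r,\theta)=(1+o(1))\frac{N^2}\theta. \tag{VII.2}$$
When $\theta=N^{o(1)}$, the second condition can be replaced by $r\ge N^{1/2+\eta}$ for any fixed $\eta>0$.

*Proof:* The lower bound is the known spectral argument (see [17, Section 5.2]), with the leading constant retained. Let an admissible $E$ have $\delta N^2$ nonzero entries. We may assume $\delta\le1/\theta$. Then $L=H-E$ satisfies
$$\|L\|_F\le N+\theta\sqrt\delta\,N\le2N\sqrt\theta.$$
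Since $L$ has rank at most $r$, we get $\nu(L)\le2\sqrt{r\theta/N}$. Also $\mu(E)\le\theta\delta$, and (III.3) gives the claim.

For the upper bound, put $g_i(x,y)=(-1)^{x_iy_i}$ for $x,y\in\mathbb F_2^n$. The matrix $H\circ g^w$ is a Kronecker product of $|w|$ all-ones matrices and $n-|w|$ copies of $H_2$. Its rank is therefore $N2^{-|w|}$.

Given $m=2^j$ and a linear map $\gamma$, formula (III.5) partitions the positions into $m$ classes. Let $S$ be the union of the $t=\lceil m/\theta\rceil$ smallest classes, and put
$$E=\frac mt\,H\circ\mathbf 1_S.$$
Then $|E_{ij}|\le\theta$ and
$$|S|\le N^2\Big(\frac1\theta+\frac1m\Big). \tag{VII.3}$$
Averaging (III.6) over the chosen classes shows that $H-E$ is a linear combination of the matrices $H\circ g^{\gamma(a)}$ with $a\ne0$. Thus
$$\operatorname{rank}(H-E)\le N\sum_{a\ne0}2^{-|\gamma(a)|}. \tag{VII.4}$$

By Lemma 2(2) with $\kappa=1/2$, the right side can be made at most $mN^\beta$. If $r\ge N^\beta$, take the largest power of two $m\le r/N^\beta$. Then (VII.3) gives the upper bound in (VII.1). If $r<N^\beta$, that bound follows from the choice $E=H$.

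For the last assertion, take $j=\lceil\log_2(\theta n)\rceil=o(n)$ and use Lemma 2(1). The right side of (VII.4) is then at most
$$2^{\,j+n/2+\sqrt{jn/2}}=N^{1/2+o(1)},$$
while $|S|\le(1+1/n)N^2/\theta$. □

**Remark 3:** Some polynomial lower restriction on $r$ is necessary. Fix $\theta>2$, let $r=o(N^{1/3})$, and suppose that (VII.2) holds. Take an optimal $E$ and put $L=H-E$. Both $L$ and $L\circ L\circ L$ have bounded entries and rank $o(N)$, so their $\nu$-norms tend to zero. By (III.2), the entries of $H\circ L$ have mean $o(1)$, and so do their cubes.

The first fact says that $H\circ E$ has mean $1+o(1)$. Its support has density $1/\theta+o(1)$, so all but $o(N^2)$ of its nonzero entries equal $\theta+o(1)$. The mean of the cubes of the entries of $H\circ L$ then tends to
$$1-\frac1\theta+\frac{(1-\theta)^3}\theta=(\theta-1)(2-\theta)\ne0,$$
which is a contradiction.

## VIII. CONCLUSION

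For Fourier matrices of growing order and for long Kronecker products of Hadamard matrices, the limiting value of the sparse-promoting decomposition depends only on the slopes of the two functions at infinity. On these data, with fixed functions and the normalization (III.1), only multiples of the nuclear norm can keep the error-free decomposition optimal. The underlying partitions also give the bounded-change rigidity of the Walsh–Hadamard matrix, with its leading constant, in the range of Theorem 5.

The results are asymptotic, and the exponent obtained in Theorem 2 is very small. We have not determined whether (VI.1) holds for every sequence of Hadamard matrices of growing order, nor the order of $R_H(r,\theta)$ when $r\theta$ is much larger than $N$.

## REFERENCES

[1] J. Alman, "Kronecker products, low-depth circuits, and matrix rigidity," in *Proc. 53rd ACM Symp. Theory Comput.*, 2021.

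[2] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," in *Proc. 49th ACM Symp. Theory Comput.*, 2017, arXiv:1611.05558.

[3] N. Alon, P. Frankl, and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," in *Proc. 26th IEEE Symp. Found. Comput. Sci.*, 1985.

[4] L. Bluestein, "A linear filtering approach to the computation of discrete Fourier transform," *IEEE Trans. Audio Electroacoust.*, vol. 18, no. 4, pp. 451–455, 1970.

[5] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, no. 3, 2011.

[6] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, vol. 21, no. 2, pp. 572–596, 2011.

[7] Z. Dvir and A. Liu, "Fourier and circulant matrices are not rigid," *Theory Comput.*, vol. 16, 2020, arXiv:1902.07334.

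[8] B. Kashin and A. Razborov, "Improved lower bounds on the rigidity of Hadamard matrices," *Mat. Zametki*, vol. 63, no. 4, pp. 535–540, 1998.

[9] B. Kivva, "Improved upper bounds for the rigidity of Kronecker products," in *Proc. 46th Int. Symp. Math. Found. Comput. Sci.*, 2021.

[10] H. Li, Y. Wang, Q. Zhang, Z. Xing, S. Lin, and J. Peng, "Subspace segmentation by low rank representation via the sparse-prompting quasi-rank function," *IEEE Access*, vol. 10, 2022, doi: 10.1109/ACCESS.2022.3175199.

[11] S. V. Lokam, "Spectral methods for matrix rigidity with applications to size–depth trade-offs and communication complexity," *J. Comput. Syst. Sci.*, vol. 63, no. 3, pp. 449–473, 2001.

[12] Y. Malykhin, "Matrix and tensor rigidity and $L_p$-approximation," *J. Complexity*, vol. 72, 2022.

[13] Y. Malykhin, "Low-dimensional approximation of uniformly bounded orthonormal systems," 2026, arXiv:2609.37790.

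[14] P. Pudlák and V. Rödl, "Some combinatorial-algebraic problems from complexity theory," *Discrete Math.*, vol. 136, pp. 253–279, 1994.

[15] A. Sinai, "Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$," 2026, arXiv:2608.12170.

[16] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167–178, 1968.

[17] R. de Wolf, "Lower bounds on matrix rigidity via a quantum argument," in *Proc. 33rd Int. Colloq. Automata, Lang. Program.*, 2006, arXiv:quant-ph/0505188.
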